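\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\Query}{\mathrm{Query}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{Minimax Regret of Online Vertical Federated Learning at a Fixed Bit Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Radios that share licensed spectrum must learn from one another's measurements over links of fixed capacity. In \textit{online vertical federated learning} (OVFL), they train a split model on streaming data by exchanging quantized feature embeddings. The known regret bound over $T$ rounds is $\mathcal{O}(\sqrt{T}+T\rho)$, where $\rho$ is the gradient error caused by quantization, so it is linear in $T$ for a fixed quantizer. In this work, we remove the linear term and determine the minimax regret up to absolute constants. Consider $L$-Lipschitz convex losses on $[-\beta,\beta]^D$ and a hard budget of $b$ bits per embedding entry per round. We give a randomized algorithm with expected regret $\mathcal{O}(\beta L\sqrt{DT\lceil\Lambda/b\rceil})$, where $\Lambda=\log_2(2\kappa D)$ and $\kappa$ measures the sensitivity of the loss to the embeddings. It needs no smoothness, and the bound has no $\log T$ factor. We prove a matching lower bound for all protocols when $T\ge D\lceil\Lambda/b\rceil$. Thus $\Theta(\Lambda)$ bits per entry are necessary and sufficient for the centralized order of regret, however long the horizon. We also show that every deterministic protocol has linear worst-case regret at a fixed rate.
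\end{abstract}

\section{Introduction}
Licensed frequency bands are often idle, and reusing them requires reliable knowledge of when their owners transmit. In \textit{cooperative spectrum sensing} (CSS)~\cite{akyildiz}, several \textit{secondary users} (SUs) observe the channel, and a \textit{fusion center} (FC) combines their observations to infer the state of the \textit{primary users}. The combining rule can be learned from data~\cite{lee19}. Since each SU sees only some features of each sample, this is a problem of \textit{vertical federated learning} (VFL): the SUs hold feature extractors, the FC holds a head model, and embeddings travel in place of raw measurements.

Wang and Xu~\cite{wangxu} introduced \textit{online vertical federated learning} (OVFL) for measurements that arrive as a stream. Their main result, \cite[Theorem~2]{wangxu}, concerns $K$ SUs that take $E$ local steps of size $\eta$ per round. For convex losses it bounds the regret by
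\begin{align}
&\frac{\|\Theta^{1}-\Theta^*\|^2}{2\eta E}+\eta TE\,(KL^2+D\rho^2+2\beta D\epsilon L)\notag\\
&\qquad+2T\beta D\rho. \label{eq:old}
\end{align}
Here the model has $D$ parameters bounded by $\beta$, each block of the gradient has norm at most $L$, $\epsilon$ is a smoothness constant, and $\rho$ bounds the gradient error due to quantization.

The last term of \eqref{eq:old} is linear in $T$. To obtain $\mathcal{O}(\sqrt T)$ from it, one needs $\rho=\mathcal{O}(1/\sqrt T)$, and hence messages that lengthen with the horizon. A control channel does not have this flexibility. The usual remedies also do not apply directly. Unbiased quantization of an embedding still gives a biased gradient, because the loss is nonlinear~\cite{mask}. Error feedback for VFL~\cite{efvfl} refines the embeddings of a fixed dataset, whereas a stream brings new samples in every round. One can discard most rounds and describe the remaining ones precisely, but this costs a factor $\sqrt{\log T}$ in regret.

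In this work, we determine what a fixed rate of $b$ bits per embedding entry costs. Let $\Lambda=\log_2(2\kappa D)$, where $\kappa$ is a normalized Lipschitz constant of the loss in the embeddings. Our contributions are as follows.
(1) We present \textit{multilevel OVFL} (M-OVFL), whose expected regret is $\mathcal{O}(\beta L\sqrt{DT\lceil\Lambda/b\rceil})$ at every rate, down to one bit per SU per round. The budget is met in every round, the extractors may be nonlinear, and the losses need not be differentiable.
(2) We prove that this bound is optimal up to an absolute constant for $T\ge D\lceil\Lambda/b\rceil$, jointly in $T,b,D,\kappa,\beta$ and $L$. The lower bound allows unlimited memory, local computation, interaction and downlink capacity.
(3) We prove that every deterministic protocol has worst-case regret $\Omega(2^{-\mathcal{O}(b)}\beta LT)$. A linear term is therefore unavoidable without randomization.

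Section II reviews earlier work, and Section III sets up the model. Section IV describes M-OVFL. Section V states the upper and lower bounds, and Section VI concludes. All proofs are in the appendices.

\section{Related Work}
\subsection{Cooperative Spectrum Sensing}
Classical fusion rules are surveyed in \cite{akyildiz}, and a centrally trained neural rule appears in \cite{lee19}. The authors of \cite{wangxu} formulated CSS with mobile SUs as an online VFL problem. Theirs is the closest work to ours. We keep their split model, shared labels, notion of regret and message sizes.

\subsection{Vertical Federated Learning}
Compression in offline VFL has been analyzed for directly compressed embeddings~\cite{cvfl}, with error feedback~\cite{efvfl}, and through a saddle-point reformulation~\cite{saddle}. These analyses assume smoothness and a fixed dataset. In the online setting, \cite{dao} extends OVFL to noisy links and unequal numbers of local steps. Its bound also contains $T$ times the gradient error.

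For vertically split data, Hadar, Liu, Polyanskiy and Shayevitz~\cite{hadar} proved interactive lower bounds on correlation estimation by controlling $I(X;Y)-I(X;Y\mid\Pi)$, where $\Pi$ is the transcript. Our randomized lower bound follows their approach and combines it with the classical spectral bound for the inner-product function~\cite{cg}. Related direct-sum results for gap-majority problems appear in \cite{gapmaj,haoran}. We prove the version that we need and embed it in a convex VFL loss.

\subsection{Online Federated Learning}
Communication-limited online learning is better understood when a client can compute a full gradient of its own loss~\cite{kwon,hoeven}. In particular, Yang, Li and Zhang~\cite{yang} obtain the optimal regret $\Theta(\sqrt{T/\delta})$ for $\delta$-contractive gradient compressors, spreading transmissions over blocks of rounds. Those results do not cover VFL, where even a partial gradient depends on the data of other parties.

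Our algorithm uses several known tools. Multilevel Monte Carlo~\cite{giles} has been applied to biased gradient oracles~\cite{hu} and to gradient compression~\cite{zukerman}. Finite differences at a random point yield approximate subgradients~\cite{lsv}. Our matrix update is an online Newton step~\cite{ons}, used for a second-order bound as in MetaGrad~\cite{metagrad}. We handle constraints in the manner of \cite{co}, and a fixed delay by interleaving copies~\cite{wo}. Standard multilevel analyses need gradients at adjacent accuracies to be close, which fails at a kink. The main additional step here is to pay for their difference with the slack in the subgradient inequality.

\section{System Model}
There are $K$ SUs, indexed by $k=1,\dots,K$, and an FC, indexed by $k=0$. Party $k$ owns $\theta_k\in[-\beta,\beta]^{D_k}$. The overall model is $\Theta=(\theta_0,\dots,\theta_K)\in\X=[-\beta,\beta]^D$, where $D=\sum_kD_k$. We write $R=\beta\sqrt D$ for the radius of $\X$, and $\clip$ for the coordinatewise projection onto $\X$. Unmarked norms are Euclidean, and $\|v\|_A^2=v^\top Av$.

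The data of SU $k$ in round $t$ determine an embedding map $\theta_k\mapsto h_k^t(\theta_k)\in\mathbb{R}^P$, known only to that SU. If the round contains several samples, their embeddings are stacked. We put $h_0^t(\theta_0)=\theta_0/\beta$, $P_0=D_0$, and $P_k=P$ for $k\ge1$. The loss is
\begin{align}
F_t(\Theta)=\ell_t\big(h_0^t(\theta_0),h_1^t(\theta_1),\dots,h_K^t(\theta_K)\big).
\end{align}
The function $\ell_t$ includes the labels and, as in \cite{wangxu}, is revealed to every party.

Let $b>0$ be such that $bP$ is an integer. In round $t$ of a \textit{rate-$b$ protocol}, each party first commits to its block of $\Theta^t\in\X$. The data and $\ell_t$ then arrive. Finally, each SU uploads $bP$ bits, and the FC broadcasts these together with $\lceil bD_0\rceil$ bits of its own. This is the traffic of OVFL with a $b$-bit scalar quantizer. The parties know $T$ and may share a random seed. The data sequence is arbitrary but does not depend on the protocol's randomness. The regret is
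\begin{align}
\Reg_T=\sum_{t=1}^TF_t(\Theta^t)-\min_{u\in\X}\sum_{t=1}^TF_t(u).
\end{align}

\section{Multilevel Online Vertical Federated Learning}
M-OVFL uses coarse embeddings frequently and corrects their bias with rare, precise ones. It takes as input the constants $L$ and $\kappa$ of Section V. In this section and Appendices A--C, we divide parameters by $R$ and losses by $LR$, so that $L=R=1$ and $\beta=1/\sqrt D$.

Let $m$ be the power of two in $[16D,32D)$, and define
\begin{gather*}
m_j=m^{2^{j-1}}\ (j\ge1),\qquad \delta_j=m_{j+1}^{-10}\ (j\ge0),\\
q(\delta)=\lceil\log_2(2^{12}\kappa D^3\delta^{-3})\rceil,\qquad Q=q(\delta_0)+2,\\
n=2\lceil4Q/b\rceil,\qquad S=\lfloor T/(2n)\rfloor,\qquad\eta=1/\sqrt S.
\end{gather*}
If $S=0$, the zero model is played throughout. Otherwise the algorithm has the following four components.

\subsubsection{Frame Sampling}
The first $2nS$ rounds are divided into frames of $n$ rounds, and the zero model is played afterwards. Two independent copies of Algorithm~\ref{alg} handle the odd and the even frames. A frame is one \textit{step} of its copy. In step $s$, the copy holds its model fixed and keeps the data of one uniformly random round of the frame, whose loss we call $f_s$. The messages of that step are sent during the next frame, while the other copy plays. All random indices come from the shared seed.

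\subsubsection{Embedding and Subgradient Computation}
For a stored loss $f$, a point $x\in\mathbb{R}^D$ and $\delta\in(0,1]$, the routine $\Query(f,x,\delta)$ proceeds as follows. Put $q=q(\delta)$, $\alpha=\delta/8$ and $a=\delta\alpha\beta/(16D)$. With a fresh $U$ uniform on $[-\beta,0]^D$, let
\[
y=(1-\alpha)\clip(x)+\alpha U .
\]
Party $k$ broadcasts $h_k(y_k)$ using $q$ bits per entry, with error at most $2^{-q}$ per entry. Let $\hat h_{-k}$ be what it receives from the others. For each coordinate $i$ that it owns, it computes
\[
\frac{\ell(\hat h_{-k},h_k(y_k+a\mathbf{1}_i))-\ell(\hat h_{-k},h_k(y_k))}{a},
\]
where $\mathbf{1}_i$ is the $i$th unit vector. It truncates this number to $[-1,1]$ and rounds it to the nearest multiple of $2^{-q}$, obtaining $g_i^\circ$. The output is $g_i=0$ if $g_i^\circ\,(x_i-\clip(x)_i)<0$, and $g_i=g_i^\circ$ otherwise. Each party holds its own block of $g$.

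If $\eta\ge\delta_1$, projected gradient descent with these queries is enough. The next two components are used only if $\eta<\delta_1$.

\subsubsection{Correction Distributing}
Let $J\ge2$ be the least $j$ with $\delta_j\le\eta$. Set
\begin{gather*}
w_j=\eta m_{j+1}^9\ \ (0\le j<J),\qquad w_J=1-\textstyle\sum_{j<J}w_j,\\
W_j=\textstyle\sum_{i\ge j}w_i,\qquad\lambda_j=w_{j-1}/m_j^2\ \ (1\le j\le J).
\end{gather*}
Only the first $S'=m_J\lfloor S/m_J\rfloor$ steps are used for learning, and the zero model is played in the rest. Steps are grouped into \textit{epochs} of length $m$, and $e(s)$ is the epoch of step $s$. All parties maintain a common anchor $z_e$ and a common point $x_s$. A \textit{level-$0$ query} at step $s$ is $\Query(f_s,z_{e(s)},\delta_0)$. For $j\ge1$, a \textit{level-$j$ query} is $\Query(f_s,x_s,\delta_j)$.

For each $1\le j\le J$, the steps are also grouped into consecutive \textit{blocks} of length $m_j$. One uniformly random step $s$ of each block is stored. During the next block, the parties make fresh queries at levels $j$ and $j-1$ for that step, and broadcast the outputs $g$ and $g'$. In the last epoch $e$ of that next block, they deliver the \textit{correction}
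\begin{align}
v_{e,j}=W_jm_j(g-g').\label{eq:corr}
\end{align}
In all other epochs $v_{e,j}=0$. Appendix C gives the transmission schedule.

\subsubsection{Head and Feature Model Updating}
Every step makes one level-$0$ query, with output $g_{s,0}$. A uniformly random coordinate of it is broadcast at once and moves the model within the epoch. The sum $G_e=\sum_{s:e(s)=e}g_{s,0}$ is broadcast during epoch $e+1$. The anchor is updated from these sums and the corrections. Only the corrections enlarge the matrix $A_e$, so the step size shrinks in the directions where adjacent levels disagree.

\begin{algorithm}[t]
\caption{One copy of M-OVFL}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialize}: $x_1=z_1=G_0=0$, $A_1=I/\eta$
\If{$\eta\ge\delta_1$}
  \For{$s=1,\dots,S$}
    \State Play $x_s$
    \State $x_{s+1}=\clip(x_s-\eta\,\Query(f_s,x_s,\delta_1))$
  \EndFor
\Else
  \For{$e=1,\dots,S'/m$}
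    \For{each step $s$ of epoch $e$}
      \State $x_s=z_e-6A_e^{-1}\sum_{s'<s,\,e(s')=e}\tilde g_{s'}$
      \State Play $\clip(x_s)$
      \State $g_{s,0}=\Query(f_s,z_e,\delta_0)$
      \State Draw $i$ uniformly; broadcast $(g_{s,0})_i$
      \State $\tilde g_s=D\,(g_{s,0})_i\mathbf{1}_i$
    \EndFor
    \State $v_e=G_{e-1}+\sum_{j=1}^Jv_{e,j}$
    \State $A_{e+1}=A_e+\sum_{j=1}^J\lambda_jv_{e,j}v_{e,j}^\top$
    \State $z_{e+1}=\arg\min_{z\in\X}\|z-z_e+A_{e+1}^{-1}v_e\|_{A_{e+1}}$
  \EndFor
\EndIf
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}
We first bound the regret of M-OVFL. We then give lower bounds for randomized and for deterministic protocols. All statements in this section use the original units.

\subsection{M-OVFL at a fixed bit rate}
\begin{assumption}\label{as:cvx}
Each $F_t$ is convex on $\X$.
\end{assumption}
\begin{assumption}\label{as:lip}
Each $F_t$ is $L$-Lipschitz on $\X$.
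\end{assumption}
\begin{assumption}\label{as:emb}
All embedding entries lie in $[-1,1]$. For some $\kappa\ge1$, all $t$, and all $h,h'$ with entries in $[-1,1]$,
\[
|\ell_t(h)-\ell_t(h')|\le\kappa LR\,\|h-h'\|_\infty .
\]
\end{assumption}

Assumption~\ref{as:cvx} concerns only the composite loss, as in \cite{wangxu}. The blockwise gradient bound of \cite{wangxu} implies Assumption~\ref{as:lip} with a constant larger by $\sqrt{K+1}$. Assumption~\ref{as:emb} replaces the assumed bound $\rho$ on the gradient error. Its normalization reflects that $F_t$ can vary by $2LR$ over $\X$, and $\kappa$ enters our bounds only through $\Lambda=\log_2(2\kappa D)$. The differentiability and smoothness assumptions of \cite{wangxu} are dropped.

\begin{theorem}\label{thm:up}
Under Assumptions 1--3, for every $T$ and $b$, M-OVFL is a rate-$b$ protocol and satisfies
\begin{align}
\E[\Reg_T]\le36\,\beta L\sqrt{DT\left\lceil\frac{672\,\Lambda}{b}\right\rceil}.
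\end{align}
Each party stores the data of $\mathcal{O}(\log\log(T+2)+1)$ rounds at any time.
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

Compared with \eqref{eq:old}, the linear term and the smoothness term have both disappeared. Theorem~\ref{thm:up} also applies under the quantization hypothesis of \cite{wangxu}, in place of Assumption~\ref{as:emb}, if $q$-bit quantization gives $\rho\le\kappa L2^{-q}$ for every $q$ (see the end of Appendix A).

The first branch of Algorithm~\ref{alg} transmits only embeddings. If it is used alone, with accuracy $T^{-1/2}$ and frames of length $\lceil q(T^{-1/2})/b\rceil$, the same proof gives regret $\mathcal{O}(\beta L\sqrt{DT\lceil\log_2(2\kappa DT)/b\rceil})$. The second branch is entered only when $T$ exceeds a large polynomial in $D$. Its purpose is to remove $T$ from the logarithm.

\subsection{Lower bound for randomized protocols}
The next two theorems remain true if the FC may broadcast without limit and may interact with the SUs any number of times per round. They hold for every division of the $D$ parameters among the parties. The hard instances have one sample per round, extractors that are affine in the parameters, convex $\ell_t$, and linear $F_t$.

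\begin{theorem}\label{thm:low}
Let $K\ge2$, $P\ge3$, $\kappa\ge1$ and $T\ge D\lceil\Lambda/b\rceil$. For every rate-$b$ protocol, some data sequence satisfying Assumptions 1--3 gives
\begin{align}
\E[\Reg_T]\ge2^{-23}\beta L\sqrt{DT\left\lceil\frac{\Lambda}{b}\right\rceil}.
\end{align}
\end{theorem}
\begin{proof}
See Appendix F.
\end{proof}

In this range, Theorems~\ref{thm:up} and~\ref{thm:low} show that the minimax regret is within absolute constants of
\[
\beta L\sqrt{DT\Big(1+\frac{\log(2\kappa D)}{b}\Big)}.
\]
The centralized order $\beta L\sqrt{DT}$ is thus attainable exactly when $b=\Omega(\Lambda)$. Below that rate, regret scales as $b^{-1/2}$.

\subsection{Lower bound for deterministic protocols}
\begin{theorem}\label{thm:det}
Let $K\ge2$, $P\ge3$, $\kappa\ge1$ and $T\ge1$. For every deterministic rate-$b$ protocol, some data sequence satisfying Assumptions 1--3 gives
\begin{align}
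\Reg_T\ge2^{-960b-9}\beta LT .
\end{align}
\end{theorem}
\begin{proof}
See Appendix G.
\end{proof}

No choice of deterministic quantizer, error feedback or number of local steps can therefore give sublinear regret on this class at a fixed rate. By fixing the seed, the theorem also shows that Theorem~\ref{thm:up} cannot be extended to data chosen with knowledge of the protocol's randomness.

\section{Conclusion}
We determined the minimax regret of convex OVFL at a fixed bit rate, up to absolute constants, for $T\ge D\lceil\Lambda/b\rceil$. For randomized protocols, limited communication multiplies the centralized regret by $\sqrt{\lceil\Lambda/b\rceil}$, which does not depend on the horizon. For deterministic protocols, it forces linear regret.

The results are theoretical, and the constants are not optimized. Three questions remain. First, the multilevel branch stores a $D\times D$ matrix and broadcasts quantized subgradients, so every party learns the whole model. We do not know whether embeddings alone achieve the same rate. Second, our lower bound leaves shorter horizons open. Third, a moving comparator would be a natural benchmark for mobile SUs, and its minimax regret is not addressed here.

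\appendices

\section{Proof of Lemma 1}
\begin{lemma}\label{lem:query}
The output $g$ of $\Query(f,x,\delta)$ lies in $[-1,1]^D$ and satisfies $\E\|g\|^2\le3$. There is a random variable $\xi\ge0$ with $\E\xi\le\delta$ such that, almost surely, for all $u\in\X$,
\[
f(\clip(x))-f(u)\le\ip{g}{x-u}+\xi .
\]
\end{lemma}
\begin{proof}
Write $\Theta=\clip(x)$. Since $a\le\alpha\beta$, the points $y$ and $y+a\mathbf{1}_i$ lie in $\X$. Since $y$ has a density, $f$ is almost surely differentiable at $y$, with $\|\nabla f(y)\|\le1$.

Fix all coordinates of $y$ except the $i$th, and let $\varphi$ be the resulting convex function of one variable. Then
\[
0\le\frac{\varphi(y_i+a)-\varphi(y_i)}{a}-\varphi'(y_i)\le\varphi'(y_i+a)-\varphi'(y_i).
\]
The coordinate $y_i$ is uniform on an interval $[c,c']$ of length $\alpha\beta$. The right side therefore has mean
\[
\frac{\varphi(c'+a)-\varphi(c')-\varphi(c+a)+\varphi(c)}{\alpha\beta}\le\frac{2a}{\alpha\beta}.
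\]
By Assumption~\ref{as:emb}, quantization changes the difference quotient by at most $2\kappa2^{-q}/a$. Truncation does not increase its error, and rounding adds at most $2^{-q}$. Using $a=\delta^2/(128D^{3/2})$, we get
\begin{align}
\E\|g^\circ-\nabla f(y)\|_1\le\frac{2Da}{\alpha\beta}+\frac{3D\kappa2^{-q}}{a}\le\frac\delta4.\label{eq:l1}
\end{align}
Each entry of $g^\circ-\nabla f(y)$ is at most $2$ in absolute value. Hence $\E\|g\|^2\le\E\|g^\circ\|^2\le2+4\cdot\delta/4\le3$.

As $\|y-\Theta\|\le2\alpha$, convexity gives
\[
f(\Theta)-f(u)\le\ip{\nabla f(y)}{\Theta-u}+4\alpha\le\ip{g^\circ}{\Theta-u}+\xi,
\]
where $\xi=4\alpha+2\beta\|g^\circ-\nabla f(y)\|_1$ has mean at most $\delta$.

It remains to check that $g_i^\circ(\Theta_i-u_i)\le g_i(x_i-u_i)$. This is immediate if $g_i^\circ(x_i-\Theta_i)\ge0$. Otherwise $g_i=0$ and $x_i\notin[-\beta,\beta]$. In that case $(\Theta_i-u_i)(x_i-\Theta_i)\ge0$, so $g_i^\circ(\Theta_i-u_i)\le0$.
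\end{proof}

This is the only place where the upper bound uses Assumption~\ref{as:emb}. Suppose instead, as in \cite{wangxu}, that $f$ is differentiable and that $q$-bit embeddings give each partial derivative with normalized error at most $\kappa2^{-q}$. Take $y=\Theta$ and use these derivatives in place of the difference quotients. The left side of \eqref{eq:l1} is then at most $D(\kappa+1)2^{-q}\le\delta/4$, and the lemma holds as before.

\section{Proof of Lemma 2}
\begin{lemma}\label{lem:core}
For fixed losses $f_1,\dots,f_S$ and fixed $u\in\X$, let $r_s=f_s(\clip(x_s))-f_s(u)$. Then Algorithm~\ref{alg} satisfies $\E\sum_{s\le S}r_s\le16\sqrt S$.
\end{lemma}
\begin{proof}
If $\eta\ge\delta_1$, Lemma~\ref{lem:query} and the usual telescoping of $\|x_s-u\|^2$ give the bound $1/(2\eta)+3\eta S/2+S\delta_1\le3\sqrt S$.

Assume now that $\eta<\delta_1$. By the choice of $J$, we have $\eta<m_J^{-10}$. It follows that $m_J\le\sqrt S$ and that $w_j\le1/m_{j+1}$ for $j<J$. Also $\sum_{j\ge1}1/m_j\le2/m\le1/8$. Thus the weights $w_0,\dots,w_J$ are positive, nondecreasing, and sum to one.

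The steps after $S'$ contribute at most $2m_J\le2\sqrt S$. Below, sums over $s$ run up to $S'$. For the analysis, continue the anchor updates after step $S'$, without new data, until all pending sums and corrections have been delivered. This changes no model that is played.

\emph{Step 1: Slack variables.}
Since $A_e\succeq I/\eta$ and $\|\tilde g_s\|\le D$, for $e=e(s)$ we have
\begin{align}
\|x_s-z_e\|_{A_e}\le6\sqrt\eta\,mD,\quad\|x_s-z_e\|\le6\eta mD.\label{eq:disp}
\end{align}
Therefore $(1+\sqrt D)\|x_s-z_e\|\le\eta m^3\le\delta_0$. In particular, $x_s$ is within distance $3$ of every point of $\X$.

Let $g_{s,0}$ be the actual level-$0$ output. For $j\ge1$, let $g_{s,j}$ be the output of a hypothetical level-$j$ query at step $s$ with fresh randomness. By Lemma~\ref{lem:query}, there are $\xi_{s,j}\ge0$ such that
\begin{align}
\sigma_{s,j}:=\ip{g_{s,j}}{x_s-u}+\xi_{s,j}-r_s\ge0,\label{eq:slack}
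\end{align}
with $\E\xi_{s,j}\le\delta_j$ for $j\ge1$ and $\E\xi_{s,0}\le2\delta_0$. At level $0$ we have moved the query point from $z_e$ to $x_s$, which costs at most $(1+\sqrt D)\|x_s-z_e\|$. Since $w_j\delta_j=\eta/m_{j+1}$ for $j<J$ and $\delta_J\le\eta$,
\begin{align}
\sum_{s}\sum_{j=0}^Jw_j\E\xi_{s,j}\le\tfrac54\sqrt S.\label{eq:bias}
\end{align}

\emph{Step 2: Decomposition.}
Write $\sum_{\rm cor}$ for a sum over all corrections. In each summand, $v$ is the correction, $j$ its level, $s$ its sampled step, and $e$ its delivery epoch. We have
\[
\sum_{j=0}^Jw_jg_{s,j}=g_{s,0}+\sum_{j=1}^JW_j(g_{s,j}-g_{s,j-1}).
\]
A correction is delivered after its block has ended. Its sampled index is therefore independent of all points and anchors used in that block. By \eqref{eq:corr},
\begin{align}
\E\sum_{s,j}w_j\ip{g_{s,j}}{x_s-u}=\E[T_1+T_2+T_3+T_4],\label{eq:dec}
\end{align}
where
\begin{align*}
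T_1&=\textstyle\sum_s\ip{g_{s,0}}{x_s-z_{e(s)}},\\
T_2&=\textstyle\sum_e\ip{G_e}{z_e-z_{e+1}},\\
T_3&=\textstyle\sum_{\rm cor}\ip{v}{x_s-z_e},\\
T_4&=\textstyle\sum_e\ip{v_e}{z_e-u}.
\end{align*}
Put $\nu_e=\|v_e\|_{A_{e+1}^{-1}}$ and define
\begin{gather*}
V=\sum_e\nu_e^2,\qquad V_0=\sum_e\|G_e\|^2_{A_e^{-1}},\\
V_j=\sum_e\|v_{e,j}\|^2_{A_{e+1}^{-1}}\quad(j\ge1).
\end{gather*}

\emph{Step 3: The corrections have small total norm.}
Fix $j\ge1$ and let $B_e=I/\eta+\lambda_j\sum_{e'\le e}v_{e',j}v_{e',j}^\top$. Then $B_e\preceq A_{e+1}$ and
\[
\lambda_j\|v_{e,j}\|^2_{B_e^{-1}}=1-\frac{\det B_{e-1}}{\det B_e}\le\ln\frac{\det B_e}{\det B_{e-1}}.
\]
There are at most $S/m_j$ corrections at level $j$, each of norm at most $2m_j\sqrt D$, and $\lambda_j=\eta m_j^7$. We telescope and bound the determinant by the arithmetic--geometric mean inequality:
\begin{align}
V_j\le\frac{D\ln(1+4m_j^8)}{\eta m_j^7}\le\frac{\sqrt S}{m_j^5}.\label{eq:Vj}
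\end{align}
The matrices $A_e$ increase with $e$. The Cauchy--Schwarz inequality with weights $2^{-j}$ now gives
\begin{align}
V\le2V_0+2\sum_{j\ge1}2^jV_j\le2V_0+\sqrt S.\label{eq:V}
\end{align}

\emph{Step 4: The cost of delay.}
Projection is nonexpansive, so $\|z_{e+1}-z_e\|_{A_{e+1}}\le\nu_e$. Hence
\begin{align}
T_2\le(V_0+V)/2.\label{eq:T2}
\end{align}
Consider a level-$j$ correction. The interval from $e(s)$ to $e$ contains at most $2m_j/m$ epochs. Each epoch increases the matrix by at most $\sum_i4\lambda_im_i^2D\le4D$ in operator norm. The total increase over the interval is thus at most $8Dm_j/m\le1/\eta$. It follows that $A_{e+1}\preceq2A_{e'}$ whenever $e(s)\le e'\le e+1$. With \eqref{eq:disp}, this gives
\[
\|x_s-z_e\|^2_{A_{e+1}}\le144\,\eta m^2D^2+\frac{8m_j}{m}\sum_{e'=e(s)}^{e-1}\nu_{e'}^2 .
\]
Each epoch belongs to at most two such intervals at level $j$. Since $m\ge16D$, the sum of the last display over level $j$ is at most $m_j^3(\sqrt S+V)$. By Cauchy--Schwarz and \eqref{eq:Vj},
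\begin{align}
\Delta:=\sum_{\rm cor}|\ip{v}{x_s-z_e}|
&\le\sum_{j\ge1}\sqrt{V_jm_j^3(\sqrt S+V)}\notag\\
&\le(\sqrt S+V)/8.\label{eq:Delta}
\end{align}
Clearly $T_3\le\Delta$.

\emph{Step 5: The anchor update.}
Nonexpansiveness also gives
\[
2\ip{v_e}{z_e-u}\le\|z_e-u\|^2_{A_{e+1}}-\|z_{e+1}-u\|^2_{A_{e+1}}+\nu_e^2 .
\]
Summing over $e$, we get $2T_4\le\sqrt S+V+\sum_{\rm cor}\lambda_j\ip{v}{z_e-u}^2$. For every correction,
\[
\ip{v}{z_e-u}^2\le2\ip{v}{x_s-u}^2+2\ip{v}{x_s-z_e}^2,
\]
and $\lambda_j|\ip{v}{x_s-z_e}|\le6\sqrt D/m_j\le1$. Hence
\begin{align}
T_4\le\frac{\sqrt S+V}{2}+\Gamma+\Delta,\quad
\Gamma:=\sum_{\rm cor}\lambda_j\ip{v}{x_s-u}^2.\label{eq:T4}
\end{align}
Combining \eqref{eq:V}--\eqref{eq:T4} yields
\begin{align}
T_2+T_3+T_4\le3V_0+2\sqrt S+\Gamma.\label{eq:234}
\end{align}

\emph{Step 6: Movement within an epoch cancels $V_0$.}
Condition on the history before epoch $e$. The outputs $g_{s,0}$ of that epoch are computed at $z_e$, so they are independent of the coordinates sampled in the epoch. Given all these outputs, $\tilde g_s$ has mean $g_{s,0}$. Therefore
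\begin{align}
\E T_1&=-6\,\E\sum_e\ \sum_{\substack{s'<s\\ e(s')=e(s)=e}}g_{s,0}^\top A_e^{-1}g_{s',0}\notag\\
&=-3\,\E V_0+3\,\E\sum_s\|g_{s,0}\|^2_{A_{e(s)}^{-1}}\notag\\
&\le-3\,\E V_0+9\sqrt S.\label{eq:T1}
\end{align}

\emph{Step 7: The slack cancels $\Gamma$.}
Let $d_{s,j}=\ip{g_{s,j}-g_{s,j-1}}{x_s-u}$. Then $|d_{s,j}|\le6\sqrt D$. Subtracting two instances of \eqref{eq:slack} shows that also
\[
|d_{s,j}|\le\sigma_{s,j}+\xi_{s,j}+\sigma_{s,j-1}+\xi_{s,j-1}.
\]
We multiply these two bounds. Since $6\sqrt D/m_j\le1/2$ and $w_{j-1}\le w_j$,
\begin{align}
\E\Gamma\le\sum_{j\ge1}\frac{w_{j-1}}{m_j}\sum_s\E d_{s,j}^2
\le\sum_{s,j}w_j\E[\sigma_{s,j}+\xi_{s,j}].\label{eq:Gamma}
\end{align}
Finally, average \eqref{eq:slack} with the weights $w_j$, and apply \eqref{eq:dec} and \eqref{eq:234}--\eqref{eq:Gamma}:
\begin{align*}
\E\sum_{s\le S'}r_s&\le11\sqrt S+\E\Gamma+\sum_{s,j}w_j\E[\xi_{s,j}-\sigma_{s,j}]\\
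&\le11\sqrt S+2\sum_{s,j}w_j\E\xi_{s,j}.
\end{align*}
By \eqref{eq:bias}, this is at most $14\sqrt S$. Adding the steps after $S'$ proves the lemma.
\end{proof}

\section{Proof of Theorem 1}
\emph{Communication.}
We have $q(\delta_j)+2\le2^jQ$. A level-$j$ query thus needs at most $2^jQP_k$ bits from party $k$, and each coordinate of its output is described exactly by $2^jQ$ bits. A coordinate of $G_e$ is described exactly by $Q+\log_2m\le2Q$ bits. If $D_0=0$, the FC has nothing of its own to send.

In the second branch, party $k$ sends the following in each step:
\begin{enumerate}
\item its level-$0$ embedding, using at most $QP_k$ bits;
\item one coordinate of its block of $G_{e-1}$, using at most $2Q$ bits;
\item one slot of $QP_k$ bits for corrections;
\item the sampled coordinate of $g_{s,0}$, if it is the owner, using at most $Q$ bits.
\end{enumerate}
Item 2 delivers $G_{e-1}$ within epoch $e$ because $m\ge D$.

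The slot of step $s$ is assigned to level $j$ if $2^{j-1}$ is the largest power of two dividing $s$. Since $m_j\ge16^jD$, level $j$ receives $m_j/2^j\ge8^jD$ slots in each of its blocks. The embeddings for its two queries fit in the first $2^{j+1}$ slots. The two outputs fit in the next $2^{j+1}D$ slots. As $2^{j+2}D\le8^jD$, every correction arrives on time.

Half a frame carries at least $4QP_k$ bits from party $k$. Items 1--3 use the first half and item 4 the second. In the first branch, a step needs only $2QP_k$ bits. Each frame carries the messages of one copy, so M-OVFL is a rate-$b$ protocol.

Each copy stores at most two data batches per level and a constant number of others. In the second branch, $m^{10\cdot2^{J-1}}<\sqrt S$, which gives the storage bound.

\emph{Regret.}
Let $u$ minimize $\sum_tF_t$. The model played in a frame is independent of the round sampled from it. The expected regret of the frame is therefore $n\E r_s$. We condition on the sampled rounds and apply Lemma~\ref{lem:core} to each copy. The remaining rounds contribute at most $2\min\{T,2n\}\le2\sqrt{2nT}$. Thus
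\[
\E[\Reg_T]\le32n\sqrt S+2\sqrt{2nT}\le36\sqrt{T\lceil4Q/b\rceil}.
\]
Since $\log_2m\le5\Lambda$, we have $Q\le15+3\Lambda+30\log_2m\le168\Lambda$. Multiplying by $LR$ restores the original units. \hfill$\square$

\section{Proof of Lemma 3}
From here on we use the original units. For $x,y\in\{0,1\}^N$, define
\[
\chi(x,y)=(-1)^{x_1+y_1+\sum_{l=2}^Nx_ly_l}.
\]
The matrix $\chi$ is the tensor product of $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ with a Hadamard matrix of order $2^{N-1}$. Its rows and columns sum to zero, and its spectral norm is $2^{(N+1)/2}$.

\begin{lemma}\label{lem:gadget}
Let $K\ge2$, $p=P-2\ge1$, $0<\gamma\le L/2$ and $N\ge1$, and suppose that
\begin{align}
2^N\le\big(\kappa L\sqrt D/(216\gamma)\big)^{p/2}.\label{eq:N}
\end{align}
For each coordinate $i$ there is a convex function $\ell$ with the following property. For all $x,y\in\{0,1\}^N$, there are affine extractors for which Assumptions 1--3 hold and
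\[
F(\Theta)=\gamma\,\chi(x,y)\,\Theta_i .
\]
The extractor of SU $1$ depends only on $x$, that of SU $2$ only on $y$, and the others on neither.
\end{lemma}
\begin{proof}
Let $C=\kappa LR$ and $d^2=24\gamma\beta/C$. Take a maximal $d\sqrt p$-separated subset of $[-1,1]^p$. The balls of radius $d\sqrt p$ around its points cover the cube, and each has volume at most $(d\sqrt{2\pi e})^p$. The subset thus has at least $(3d)^{-p}$ points, which is at least $2^N$ by \eqref{eq:N}. Label $2^N$ of them as $\phi(x)$.

The first $p+1$ embedding entries of SU $1$ are $(\phi(x),\|\phi(x)\|^2/p)$. Those of SU $2$ are defined likewise from $y$. If an SU owns coordinate $i$, its last entry is $\Theta_i/R$. All other SU entries are zero. Let $\omega(h)$ be that last entry, or $(h_0)_i/\sqrt D$ if the FC owns $i$. In both cases, $\omega=\Theta_i/R$ on the actual embeddings.

For $(v,c,c')\in\mathbb{R}^p\times\mathbb{R}\times\mathbb{R}$, put
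\[
\psi_{x'}(v,c,c')=c-2\ip{\phi(x')}{v}/p+\|\phi(x')\|^2/p,
\]
and define
\[
\ell(h)=\max_{x',y'}\Big\{\gamma R\chi(x',y')\omega(h)-\tfrac{C}{12}\big[\psi_{x'}(h_1)+\psi_{y'}(h_2)\big]\Big\}.
\]
This is a maximum of affine functions. Each $\psi_{x'}$ is $3$-Lipschitz in $\|\cdot\|_\infty$, so $\ell$ has Lipschitz constant at most $\gamma R+C/2\le C$.

On the actual embeddings, $\psi_{x'}(h_1)=\|\phi(x)-\phi(x')\|^2/p$, and likewise for $h_2$. The pair $(x,y)$ has value $\gamma\chi(x,y)\Theta_i\ge-\gamma\beta$. Every other pair has value at most $\gamma\beta-Cd^2/12=-\gamma\beta$. The maximum is therefore attained at $(x,y)$.
\end{proof}

\section{Proof of Lemma 4}
Information is measured in nats. Recall that in a deterministic two-party protocol, the inputs producing a given transcript form a product set, called a rectangle.

\begin{lemma}\label{lem:info}
Under $\PP$, let $(X_t,Y_t)$, $t\le T$, be independent pairs with laws $4^{-N}(1+\varepsilon_t\chi(x,y))$, where $|\varepsilon_t|=\varepsilon\le1/2$. Under $\QQ$, let all inputs be independent and uniform. Let $\Pi$ be the transcript of a deterministic protocol between the holders of $X=(X_t)$ and $Y=(Y_t)$, taking at most $2^B$ values. Then
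\[
\KL(\PP_\Pi\|\QQ_\Pi)\le\varepsilon^2\min\{T,\ 120(B+T)/N\}.
\]
\end{lemma}
\begin{proof}
Unless stated otherwise, information is computed under $\PP$. The marginals of each pair are uniform, so
\[
I(X_t;Y_t)=\E\ln(1+\varepsilon_t\chi(X_t,Y_t))\le\varepsilon^2 .
\]
The first bound follows by data processing.

\emph{Step 1: Reduction to one pair.}
Given $\Pi$, the law of $(X,Y)$ under $\QQ$ is a product. Its divergence from the conditional law under $\PP$ is therefore at least the conditional mutual information. As in \cite{hadar}, the chain rule gives
\[
\KL(\PP_\Pi\|\QQ_\Pi)\le I(X;Y)-I(X;Y\mid\Pi).
\]
Put $U_t=(\Pi,X_{<t},Y_{>t})$. Then
\[
I(X;Y\mid\Pi)=\sum_tI(X_t;Y\mid\Pi,X_{<t})\ge\sum_tI(X_t;Y_t\mid U_t),
\]
and hence
\begin{align}
\KL(\PP_\Pi\|\QQ_\Pi)\le\sum_t\big[I(X_t;Y_t)-I(X_t;Y_t\mid U_t)\big].\label{eq:single}
\end{align}
By independence of the pairs,
\[
I(X_t;U_t\mid Y_t)=I(X_t;\Pi\mid X_{<t},Y_{\ge t})\le I(X_t;\Pi\mid X_{<t},Y).
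\]
These terms sum to at most $H(\Pi)\le B$. Symmetrically, $\sum_tI(Y_t;U_t\mid X_t)\le B$. Moreover,
\begin{align*}
I(X_t,Y_t;U_t)\le{}&I(X_t;Y_t)+I(X_t;U_t\mid Y_t)\\
&+I(Y_t;U_t\mid X_t).
\end{align*}
It follows that
\begin{align}
\sum_tI(X_t,Y_t;U_t)\le T/4+2B.\label{eq:budget}
\end{align}

\emph{Step 2: One pair.}
Fix $t$. Replacing $\chi$ by $-\chi$ for this pair if necessary, assume $\varepsilon_t=\varepsilon$. Given $X_{<t}$ and $Y_{>t}$, the variables $X_{>t}$ and $Y_{<t}$ are independent. Together with the rectangle property, this shows that $\PP(U_t=u\mid X_t=x,Y_t=y)$ is a function of $(u,x)$ times a function of $(u,y)$.

Feed this channel a uniform pair, and write $\bar\E$ for expectation over its output $u$. The posterior of the pair is then a product $f\times g$ of probability vectors that depend on $u$. Define
\begin{gather*}
\mu=f^\top\chi g,\qquad a=\chi g,\qquad c=\chi^\top f,\\
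\tau=\E_f[a(x)^2]+\E_g[c(y)^2].
\end{gather*}
Note that $\bar\E\mu=0$. Under $\PP$, the probability of $u$ is multiplied by $1+\varepsilon\mu$, and the posterior marginals are
\[
\frac{f(x)(1+\varepsilon a(x))}{1+\varepsilon\mu},\qquad\frac{g(y)(1+\varepsilon c(y))}{1+\varepsilon\mu}.
\]
Let $M_u$ be the mean of $\chi$ under the product of these marginals. Then
\begin{align*}
(1+\varepsilon\mu)^2M_u&=\mu+\varepsilon\tau+\varepsilon^2\E_{f\times g}[a(x)\chi(x,y)c(y)]\\
&\le\mu+\tfrac54\varepsilon\tau,
\end{align*}
because the last expectation is at most $\tau/2$. Since $\mu/(1+\varepsilon\mu)\le\mu$ and $1+\varepsilon\mu\ge1/2$,
\[
\E_\PP M_{U_t}=\bar\E[(1+\varepsilon\mu)M_u]\le\tfrac52\varepsilon\,\bar\E\tau .
\]
For any laws $\pi,\pi'$ and positive function $\zeta$, Jensen's inequality gives $\KL(\pi\|\pi')\ge\E_\pi\ln\zeta-\ln\E_{\pi'}\zeta$. Apply this with $\zeta=1+\varepsilon\chi$ to the posterior under $\PP$ and the product of its marginals. Averaging over $u$ and using $\ln(1+\varepsilon M_u)\le\varepsilon M_u$, we obtain
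\begin{align}
I(X_t;Y_t)-I(X_t;Y_t\mid U_t)\le\tfrac52\varepsilon^2\,\bar\E\tau.\label{eq:tau}
\end{align}

\emph{Step 3: Bounding $\tau$.}
Let $d_f$ and $d_g$ be the divergences of $f$ and $g$ from the uniform law. Call $x$ heavy if $f(x)>2^{-3N/4}$. The other points contribute at least $-1$ to $d_f$, since $z\ln z\ge-1$. The heavy points therefore have total mass at most $4(d_f+1)/(N\ln2)\le6(d_f+1)/N$. The same holds for $g$.

Let $f^\circ,g^\circ$ be the vectors with their heavy entries set to zero. Each has squared norm at most $2^{-3N/4}$. The spectral norm of $\chi$ gives
\[
\sum_xf^\circ(x)|(\chi g^\circ)(x)|\le\sqrt2\cdot2^{-N/4}\le4/N .
\]
Thus $\E_fa^2\le\E_f|a|\le(6d_f+6d_g+16)/N$, and the same bound holds for $\E_gc^2$.

Now $\bar\E[d_f+d_g]$ is the mutual information of the channel under uniform input. It is at most the uniform average of $\KL(\PP_{U_t\mid x,y}\|\PP_{U_t})$. The uniform law is pointwise at most twice the law of $(X_t,Y_t)$, so this average is at most $2I(X_t,Y_t;U_t)$. The right side of \eqref{eq:tau} is therefore at most
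\[
5\varepsilon^2\big(12\,I(X_t,Y_t;U_t)+16\big)/N .
\]
By \eqref{eq:single} and \eqref{eq:budget}, $\KL(\PP_\Pi\|\QQ_\Pi)\le\varepsilon^2(120B+95T)/N$.
\end{proof}

\section{Proof of Theorem 2}
Put $n_0=\lceil\Lambda/b\rceil$ and $p=P-2$, and choose
\[
\gamma=2^{-12}L,\qquad N=\lceil p\Lambda/4\rceil,\qquad\varepsilon=\frac1{320}\sqrt{\frac{Dn_0}{T}}.
\]
The base-two logarithm of the right side of \eqref{eq:N} is at least $p(2+(\Lambda-1)/4)\ge N$, so Lemma~\ref{lem:gadget} applies. Also $N\ge P\Lambda/12$ and $\varepsilon\le1/2$.

Let $T'=D\lfloor T/D\rfloor\ge T/2$, and let $i(t)$ cycle through the $D$ coordinates. Draw $Z$ uniformly from $\{\pm1\}^D$. Given $Z$, draw independent pairs $(X_t,Y_t)$, $t\le T'$, as in Lemma~\ref{lem:info}, with $\varepsilon_t=\varepsilon Z_{i(t)}$. Lemma~\ref{lem:gadget} realizes the losses $F_t(\Theta)=\gamma\chi(X_t,Y_t)\Theta_{i(t)}$. Later losses are zero.

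After round $T'$, let the owner of coordinate $i$ announce a random sign $\hat Z_i$ whose conditional mean is the average of $\Theta_i^t/\beta$ over the rounds $t\le T'$ with $i(t)=i$. Fix all randomness of the protocol and of these announcements. Let $\Pi$ consist of the messages of SUs $1$ and $2$ and the $D$ signs. Every other message is a function of earlier bits of $\Pi$. Hence $\Pi$ is a two-party transcript with $B\le2bPT+D\le3bPT$. For every value of $Z$, Lemma~\ref{lem:info} gives
\begin{align*}
\KL(\PP_{\Pi\mid Z}\|\QQ_\Pi)&\le\varepsilon^2T\min\{1,5760\,b/\Lambda\}\\
&\le11520\,\varepsilon^2T/n_0\le D/8 .
\end{align*}
The law $\QQ_\Pi$ does not depend on $Z$, so $I(Z;\Pi)\le D/8$. The randomness that we fixed is independent of $Z$, and the coordinates of $Z$ are independent. Averaging over that randomness therefore gives $\sum_iI(Z_i;\hat Z_i)\le D/8$. By Pinsker's inequality, $|\E Z_i\hat Z_i|\le(2I(Z_i;\hat Z_i))^{1/2}$, and so $\sum_i|\E Z_i\hat Z_i|\le D/2$.

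Given $Z$, the model $\Theta^t$ is independent of $(X_t,Y_t)$. Comparing with $u=-\beta Z$, we obtain
\begin{align*}
\E[\Reg_T]&\ge\gamma\varepsilon\beta\,\frac{T'}{D}\sum_{i=1}^D\big(1+\E Z_i\hat Z_i\big)\\
&\ge\frac{\gamma\varepsilon\beta T}{4}\ge2^{-23}\beta L\sqrt{DTn_0}.
\end{align*}
Some fixed data sequence attains at least this average. \hfill$\square$

\section{Proof of Theorem 3}
Take $N=160bP$ and $\gamma=2^{-960b}L/216$. Since $N\le480b(P-2)$, condition \eqref{eq:N} holds. Lemma~\ref{lem:gadget} realizes the losses $F_t(\Theta)=\gamma\chi(x_t,y_t)\Theta_1$, where $x_t,y_t\in\{0,1\}^N$ are the inputs of round $t$.

At the end, let the owner of the first coordinate announce a sign $\varsigma$ with $\varsigma\sum_t\Theta_1^t\ge0$. The resulting two-party transcript has at most $B=2bPT+1$ bits. Hence there is a rectangle $\mathcal{A}\times\mathcal{B}$ of input sequences, of uniform measure at least $2^{-B}$, on which $\varsigma$ is constant.

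We construct an input in this rectangle one round at a time. Given the prefixes chosen so far, let $\pi_A$ and $\pi_B$ be the fractions of their completions that lie in $\mathcal{A}$ and $\mathcal{B}$. Call a next symbol \textit{good} if appending it retains at least half of the corresponding fraction. There are two cases.

Suppose first that good symbols have density at least $2^{-N/4}$ on both sides. They then form a rectangle with at least $2^{3N/2}$ entries. By the spectral norm bound, a rectangle on which $\chi$ is constant has at most $2^{N+1}$ entries. We can thus choose a good pair with $\chi(x_t,y_t)=\varsigma$. The product $\pi_A\pi_B$ decreases by a factor of at most $4$.

Otherwise call the round \textit{exceptional}, and suppose without loss of generality that the good symbols for $\mathcal{A}$ have density below $2^{-N/4}$. They contribute at least $\pi_A/2$ to the mean of the next fraction. One of them therefore multiplies $\pi_A$ by at least $2^{N/4-1}$. Choose it, together with a symbol that does not decrease $\pi_B$.

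Both fractions stay positive, so the final input lies in $\mathcal{A}\times\mathcal{B}$. If $k$ rounds are exceptional, then $2^{-B-2T+kN/4}\le1$. Since $B+2T\le5bPT$, this gives $k\le T/8$.

Compare with any $u\in\X$ that has $u_1=-\varsigma\beta$. In every round that is not exceptional, $\chi(x_t,y_t)=\varsigma$. Hence
\begin{align*}
\Reg_T&\ge\gamma\sum_t\chi(x_t,y_t)(\Theta_1^t+\varsigma\beta)\\
&\ge\gamma\sum_t(\varsigma\Theta_1^t+\beta)-4\gamma\beta k\\
&\ge\gamma\beta T/2\ \ge\ 2^{-960b-9}\beta LT .
\end{align*}
This proves the theorem. \hfill$\square$

\end{document}
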